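\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{cor}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\td}{\widetilde{\mathrm{dist}}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ccost}{\overline{\mathrm{cost}}}
\newcommand{\home}{\mathrm{home}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\snap}{\mathrm{snap}}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\loose}{\mathrm{loose}}
\newcommand{\tO}{\widetilde O}

\title{Approximation schemes with polylogarithmic update time for $k$-means and $k$-median in Euclidean and minor-free metrics}
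\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to maintain a $(1+\eps)$-approximate solution to $k$-means or $k$-median, under insertions and deletions of clients, in polylogarithmic amortized time per update for every fixed $\eps$. The result holds (1) in Euclidean space of fixed dimension and (2) in edge-weighted graphs excluding a fixed minor, after polynomial-time preprocessing of the graph. The update time does not depend on $k$. The solution is stored explicitly and has at most $k$ centers. The algorithm is randomized, tolerates an adaptive adversary, and handles any fixed power of the distance.
\end{abstract}

\section{Introduction}

This paper concerns $k$-median and $k$-means clustering when the number $k$ of centers is part of the input. Cohen-Addad, Klein and Mathieu~\cite{CKM} proved that local search is a polynomial-time approximation scheme (PTAS) for both problems in two kinds of metrics: Euclidean spaces of fixed dimension, and graphs excluding a fixed minor. Friggstad, Rezapour and Salavatipour~\cite{FRS} independently treated doubling metrics. In the Euclidean case, the running time has since been brought down to near-linear~\cite{CFS,CKSS}.

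These schemes start from scratch whenever a client arrives or leaves. One can do better by maintaining a coreset and solving the problem on the coreset~\cite{HM,FS,HK,DHS}, but each new solution then takes time at least linear in $k$. Update times below $k$ are known for Euclidean $k$-means, at the price of a large constant approximation ratio~\cite{BCFJJL}. We know of no earlier algorithm that maintains $k$ centers with ratio $1+\eps$ in time sublinear in $k$ per update, even in the plane.

We give such an algorithm for both kinds of metrics and all the cost functions in the clustering theorems of~\cite{CKM}. Its update time is polylogarithmic.

\subsection{Results}

The clients form a multiset $C$, which is initially empty. An \emph{update} inserts or deletes one client. For a fixed integer $p\ge1$, the cost of a set $S$ of centers is
$$\cost(S)=\sum_{c\in C}\dist(c,S)^p .$$
The case $p=1$ is $k$-median and the case $p=2$ is $k$-means. As in~\cite{CKM}, a center may be placed at any point of the space. We write $\opt_j$ for the least cost of a set of at most $j$ centers.

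Algorithm~\ref{algo:main} shows the outline. The procedure \textsc{Improve}, given in Section~\ref{sec:main}, chooses a number $e$ and returns a solution with at most $k-e$ centers, in time nearly proportional to $e+1$. The $e$ spare centers absorb the next $e$ updates.

\begin{algorithm}[ht]
\caption{Maintaining $k$ centers}\label{algo:main}
\begin{algorithmic}[1]
\State $L\gets\emptyset$, $e\gets k$
\Loop
\State Process $e+1$ updates, adding the location of every inserted client to $L$
\State If $|L|=k+1$, remove one center (Lemma~\ref{lem:dropone})\label{line:drop}
\State Repeat $\Theta(\log N)$ times: $(L,e)\gets\textsc{Improve}(L)$\label{line:improve}
\EndLoop
\end{algorithmic}
\end{algorithm}

Lines~\ref{line:drop} and~\ref{line:improve} are executed as part of the last of the $e+1$ updates. The number $N\ge4$ is an upper bound, known in advance, on the size parameters below. Arithmetic operations and random draws take unit time.

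\begin{theorem}[Euclidean Spaces]\label{thm:euclid}
Fix integers $p,d\ge1$. Let $0<\eps<1/2$ and $k\ge1$, and consider at most $N$ updates with clients in $\{1,\dots,N\}^d$. With probability at least $1-1/N$, the following hold.
\begin{enumerate}
\item After every update, the algorithm holds a set $L\subset\R^d$ with $|L|\le k$ and $\cost(L)\le(1+\eps)\opt_k$.
\item For every $u\ge1$, the first $u$ updates take total time $u\cdot(\log N)^{\eps^{-O(1)}}$.
\end{enumerate}
Each update may depend on all the earlier outputs of the algorithm.
\end{theorem}

\begin{theorem}[Graphs]\label{thm:graphs}
Fix integers $p\ge1$ and $h\ge4$. Let $G$ be a connected $K_h$-minor-free graph with at most $N$ vertices and with edge lengths in $\{1,\dots,N\}$. After preprocessing $G$ in time polynomial in $|V(G)|$, $\log N$ and $1/\eps$, the conclusions of Theorem~\ref{thm:euclid} hold for clients and centers in the shortest-path metric of $G$.
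\end{theorem}

Since $L$ is stored explicitly, the time bound also limits the number of changes made to it.

\begin{cor}
For every fixed $\eps>0$, a $(1+\eps)$-approximate solution to $k$-means or $k$-median in the plane, or in a preprocessed planar graph, can be maintained with polylogarithmic amortized time and polylogarithmically many amortized center changes per update.
\end{cor}

\subsection{Related work}

The first PTAS for $k$-median in the plane is due to Arora, Raghavan and Rao~\cite{ARR}. Cohen-Addad, Feldmann and Saulpic~\cite{CFS} gave near-linear-time schemes for $k$-median and $k$-means in doubling metrics. Cohen-Addad, Karthik, Saulpic and Schwiegelshohn~\cite{CKSS} nearly determined the dependence on $\eps$ in Euclidean space. For planar $k$-median, local search was accelerated by Cohen-Addad, Pilipczuk and Pilipczuk~\cite{CPP}, who allow $(1+\eps)k$ centers, and by Braverman, Jiang, Krauthgamer and Wu~\cite{BJKW}. All of these algorithms are static.

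In general metrics, Bhattacharya, Costa and Farokhnejad~\cite{BCF} maintain a constant-factor approximation to $k$-median with update time nearly linear in $k$ and polylogarithmically many changes per update. They build on work of Fichtenberger, Lattanzi, Norouzi-Fard and Svensson~\cite{FLNS} for insertions only. For Euclidean $k$-means in any dimension, Bhattacharya et al.~\cite{BCFJJL} obtain ratio $\mathrm{poly}(1/\delta)$ with update time about $k^{\delta}$.

We take two ideas from this line of work. One is to divide time into epochs whose length is the number of centers that can be spared. The other is to keep each center well placed at every small scale; Section~\ref{sec:settle} is a $(1+\eps)$ version of the robust centers of~\cite{FLNS,BCF}. Other borrowed tools are credited where they are used.

\section{Techniques}

\subsection{The price of a center}

From the current solution, of cost about $\Lambda$, we compute an integer $K$ such that one center is worth about $\lambda=\Lambda/K$. Giving up or adding $\eps K$ centers changes the optimum by only $O(\eps\Lambda)$, so we can wait for $\eps K$ updates before recomputing. We must then recompute in time nearly linear in $K$, although $K$ may be far smaller than $k$.

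\subsection{Anchors}

Up to polylogarithmic factors, all but $K$ of the centers sit in a compact group of clients that is far from the other centers. We replace each such group by one weighted point, called an \emph{anchor}, and we replace the remaining clients by a sample.

A near-optimal solution gives up only about $K$ anchors. For a constant approximation ratio it would be enough to consider the anchors that are cheapest to remove. For ratio $1+\eps$ it is not: the best way to save centers may be to merge several anchors at a new point, anywhere in the space. The following theorem finds the right anchors without looking at most of them. It is our main technical contribution. We write $\tO(x)$ for $x\cdot(\log N)^{\eps^{-O(1)}}$, and $V$ is the finite set of points fixed in Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:reopt}
Fix $\psi=(\eps^{-1}\log N)^{O(1)}$. One can maintain a set $T\subseteq V$ of weighted points, in time $\tO(1)$ per insertion or deletion, so as to answer the following queries in time $\tO(K)$.

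A query consists of positive integers $K$ and $k'$ and a set $Q\subseteq V-T$ of at most $\psi K$ weighted points. All weights lie between $N^{-O(1)}$ and $N^{O(1)}$. Let $\Phi(S)=\sum_{v\in T\cup Q}w_v\,\dist(v,S)^p$, and call a set $O\subseteq V$ \emph{admissible} if
$$|O|\le k'-4\lfloor\eps K\rfloor\qquad\text{and}\qquad |T-O|\le\eps^{-p-1}K .$$
If an admissible set exists, the answer is a set $S$, given by its symmetric difference with $T$, such that $|S|\le k'$ and $\Phi(S)\le(1+O(\eps))\Phi(O)$ for every admissible $O$.
\end{theorem}

The proof, in Section~\ref{sec:reopt}, extracts $\tO(K)$ anchors that are enough to imitate any admissible solution. It then cuts the remaining instance into blocks of size $\tO(1)$ and runs local search in each block. Its only randomness is in the one-time construction of Lemma~\ref{lem:dissect}.

\subsection{Limits of the results}

The time bounds are amortized, and the exponent of $\log N$ grows with $1/\eps$. In Theorem~\ref{thm:graphs} the graph itself does not change. A polynomial dependence on $1/\eps$ in that theorem would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. To see this, put one client on every vertex of an unweighted planar graph with $n$ vertices. Then $\opt_k=n-k$ exactly when there is a dominating set of size $k$, and ratio $1+1/n$ decides this.

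\section{Preliminaries}\label{sec:prelim}

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $p$ and on $d$ or $h$, and never on $\eps$. We assume that $\eps$ is below a suitable constant and that $N\ge1/\eps$. We prove ratio $1+O(\eps)$, and the theorems follow by rescaling $\eps$. \emph{With high probability} means with probability $1-N^{-c}$ for a constant $c$ of our choice.

For graphs, $V$ is the vertex set. In the Euclidean case we restrict the centers to a grid. Project a center onto $[1,N]^d$. If it is now within distance $\eps$ of an integer point, move it there. Otherwise move it to the nearest point of the grid of spacing $1/\lceil\sqrt d/\eps^2\rceil$. Its distance to each possible client grows by a factor of at most $1+O(\eps)$. After scaling, we may therefore take $V=\{0,\dots,U-1\}^d$, where $U$ is a power of two. This set is never listed. In both cases $|V|\le N^{O(1)}$, and nonzero distances lie between $1$ and $N^{O(1)}$. We assume $|V|\ge2$.

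We write $B(v,r)$ for a closed ball. For $X\subseteq V$, let $\|X\|$ be the number of clients located in $X$, and let $\cost_X(S)$ be their cost. By convexity, for $x,y\ge0$,
\begin{equation}\label{eq:tri}
(x+y)^p\le(1+O(\eps))\,x^p+O(\eps^{1-p})\,y^p\qquad\text{and}\qquad(x+y)^p\le2^p(x^p+y^p).
\end{equation}
Summing the second inequality over the clients in $X$ gives, for every point $v$ and set $S$,
\begin{equation}\label{eq:avg}
\|X\|\,\dist(v,S)^p\le2^p\bigl(\cost_X(v)+\cost_X(S)\bigr).
\end{equation}

We also use a coloring argument from~\cite{CKM}. In a set $S$ of at least two points, join each point to one nearest other point. The resulting graph is $3$-colorable. Hence every $D\subseteq S$ has a subset of size at least $|D|/3$ that contains the chosen neighbor of none of its members. We call such a subset \emph{independent}.

\subsection{Cells}

\begin{lem}\label{lem:cells}
There is a constant $\beta\ge2$ with the following property. For every $r>0$ there is a family of subsets of $V$, called \emph{cells}, such that every cell has diameter at most $\beta r$, every point lies in at most $\beta$ cells, and every ball $B(v,r)$ is contained in a cell, denoted $\home(v,r)$.
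\end{lem}

For graphs these are the sparse covers of~\cite{KPR,AGMW}, which can be computed in polynomial time. In the Euclidean case, take the cubes of side $4r$ centered at the points of $2r\mathbb Z^d$.

Let $b=8\beta$. A \emph{scale} is an integer power of $b$, and we use cells only when $r$ is a scale. If $\beta r<1$ the cells are singletons. If $r$ is at least the diameter, we take $V$ as the only cell. Only scales between $N^{-O(1)}$ and $N^{O(1)}$ will occur, so each point lies in $O(\log N)$ cells.

For each cell we store the clients in it, the clients whose home it is, and the current centers in it. These lists are balanced search trees that support counting and uniform sampling. Empty lists are not stored. For graphs, all distances are computed during preprocessing.

\subsection{Dissections}

\begin{definition}
A \emph{dissection of width $q$} consists of the following.
\begin{enumerate}
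\item A binary tree of depth $O(\log N)$ whose nodes are subsets of $V$. The root is $V$, the two children of a node partition it, and each leaf has at most one point.
\item A partition of each node into at most $q$ \emph{types}, such that each type of a child is contained in a type of its parent.
\item A function $\td(v,f)\ge\dist(v,f)$ with $\td(v,v)=0$, such that for every node $x$ and every $v$ in the sibling of $x$, the function $\td(v,\cdot)$ is constant on each type of $x$.
\end{enumerate}
\end{definition}

\begin{lem}\label{lem:dissect}
Let $0<\gamma<1/2$. With high probability, one can construct $O(\gamma^{-1}\log N)$ dissections of width $(\gamma^{-1}\log N)^{O(1)}$ such that every pair $(v,f)$ is \emph{preserved}, meaning that $\td(v,f)\le(1+\gamma)\dist(v,f)$, in all but a $\gamma$ fraction of them.

For graphs the construction takes time polynomial in $|V|$, $\log N$ and $1/\gamma$. In the Euclidean case it takes time $(\gamma^{-1}\log N)^{O(1)}$. Afterwards, in time $(\gamma^{-1}\log N)^{O(1)}$, one can move in a tree, list the types of a node with a member of each, find the type of a point, and evaluate $\td$.
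\end{lem}

The proof is in Section~\ref{sec:dissectproof}. Given a dissection and a set $X\subseteq V$, the \emph{classes of $X$} are the singletons of $X$ and the types of the maximal nodes disjoint from $X$. Choosing one point from each class gives the \emph{candidates of $X$}.

\begin{lem}\label{lem:classes}
The classes of $X$ partition $V$, and there are $O(q(|X|+1)\log N)$ of them. If $f$ and $f'$ lie in the same class, then $\td(v,f)=\td(v,f')$ for every $v\in X$.
\end{lem}
\begin{proof}
A maximal node disjoint from $X$ is the root or a child of a node that meets $X$, which gives the count. Suppose that $f,f'$ share a type of such a node $x$, and let $v\in X$. Then $v$ lies in the sibling of some node $x'\supseteq x$, and $f,f'$ share a type of $x'$.
\end{proof}

\subsection{Local search on small instances}

We need the approximation scheme of~\cite{CKM} for weighted clients and a restricted set of possible centers. A proof of this version is in Section~\ref{sec:lsproof}.

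\begin{lem}\label{lem:ls}
Let $X\subseteq F\subseteq V$, where the points of $X$ have weights between $N^{-O(1)}$ and $N^{O(1)}$, and let $1\le j\le|F|$. In time $(|F|\log N)^{\eps^{-O(1)}}$ one can find a set $S$ of $j$ points of $F$ that minimizes $\sum_{v\in X}w_v\dist(v,S)^p$ up to a factor $1+O(\eps)$.
\end{lem}

\section{One center at a time}

As a warm-up we treat a single center. Let $J=O(\log N)$ be the number of scales between $1$ and the diameter of $V$, and let $\xi=\eps/J$.

\subsection{The best center of a cell}

\begin{lem}\label{lem:med}
In time $\tO(1)$ per update one can maintain, for every cell $X$ that contains a client, a point $\med(X)$ such that with high probability $\cost_X(\med(X))\le(1+\xi)\min_{f\in V}\cost_X(f)$.
\end{lem}
\begin{proof}
We combine importance sampling~\cite{FL} with the merge-and-reduce method~\cite{HM,HK}. Let $P$ be a weighted set of total weight $W$, and let $g(f)=\sum_{v\in P}w_v\dist(v,f)^p$. Let $z\in P$ minimize $g$ over $P$. Comparing with the point of $P$ nearest to $f$ shows that $g(z)\le2^pg(f)$ for all $f\in V$. If $P$ has more than one point, draw $v$ with probability
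$$\pi_v=\frac{w_v}{2}\left(\frac{\dist(v,z)^p}{g(z)}+\frac1W\right).$$
The variable $w_v\dist(v,f)^p/\pi_v$ has mean $g(f)$. By \eqref{eq:tri} and \eqref{eq:avg}, it is at most $O(g(z)+W\dist(z,f)^p)=O(g(f))$. By Hoeffding's inequality and a union bound, $O(\alpha^{-2}\log N)$ draws give, with high probability, a weighted set that preserves $g(f)$ within a factor $1\pm\alpha$ for every $f\in V$.

Store the client locations of $X$, weighted by multiplicity, in a binary trie of depth $O(\log N)$. Each internal node keeps such a sample of the union of its children's sets, with $\alpha$ a small constant times $\xi/\log N$. An update redraws the samples on one path. The set $P$ at the root has size $(\eps^{-1}\log N)^{O(1)}$ and preserves $\cost_X$ of every point within a factor $1\pm\xi/10$.

Use Lemma~\ref{lem:dissect} with $1/\gamma=(\eps^{-1}\log N)^{O(1)}$ so large that $\gamma|P|<1$ always holds and $(1+\gamma)^p\le1+\xi/10$. Let $f^*$ be the best center for $X$. Some dissection preserves $(v,f^*)$ for all $v\in P$. By Lemma~\ref{lem:classes}, it has a candidate $f$ of $P$ with $\dist(v,f)\le(1+\gamma)\dist(v,f^*)$ for all $v\in P$. So we let $\med(X)$ be the best point for $P$ among the candidates of $P$ in all the dissections.
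\end{proof}

Since $V$ is a cell, holding the single center $\med(V)$ proves both theorems for $k=1$. From now on $k\ge2$.

\subsection{Settling the centers}\label{sec:settle}

To \emph{settle} a center $z_0$ at a scale $r_0$ that is at most the diameter, start with $z=z_0$ and do the following for $r=r_0,r_0/b,r_0/b^2,\dots$
\begin{quote}
Let $X_r=\home(z,r)$. If $X_r$ contains a client and $\dist(z,\med(X_r))\le\xi r$, move $z$ to $\med(X_r)$.
\end{quote}
Nothing moves once $r<1$, so there are at most $J$ moves, and we stop computing when the cells become singletons. The cells $X_r$ form the \emph{chain} of the center, and $X_{r_0}$ is its \emph{top cell}.

\begin{lem}\label{lem:settle}
Let $\ell$ be the final position of $z$.
\begin{enumerate}
\item[(a)] We have $\dist(z_0,\ell)\le2\xi r_0$, and $B(\ell,r/2)\subseteq X_r\subseteq B(\ell,2\beta r)$ for every scale $r\le r_0$. In particular the cells of the chain are nested.
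\item[(b)] For every $Y\supseteq X_{r_0}$, we have $\cost_Y(\ell)\le(1+O(\eps))\cost_Y(z_0)$.
\item[(c)] For every scale $r\le r_0$, either $\cost_{X_r}(\ell)\le(1+O(\eps))\min_f\cost_{X_r}(f)$, or $\cost_{X_r}(\ell)=\Omega(\|X_r\|\xi^pr^p)$.
\end{enumerate}
\end{lem}
\begin{proof}
The moves at scales below $r$ have total length at most $\xi r/2$, and the move at scale $r$ has length at most $\xi r$. This gives (a).

Consider a move from $z$ at scale $r$ and a set $Y\supseteq X_r$. The cost of the clients in $X_r$ grows by a factor of at most $1+\xi$, by Lemma~\ref{lem:med}. Every other client is farther than $r$ from $z$, so its distance grows by a factor of at most $1+\xi$. Hence $\cost_Y(z)$ grows by a factor of at most $(1+\xi)^p$. The cells are nested and $(1+\xi)^{pJ}=1+O(\eps)$, so (b) follows.

The same argument gives the first alternative of (c) when the test at scale $r$ succeeds. That alternative is trivial if $X_r$ has no client. In the remaining case $\dist(\ell,\med(X_r))>\xi r/2$. Since $\cost_{X_r}(\med(X_r))\le2\cost_{X_r}(\ell)$, the second alternative follows from \eqref{eq:avg}.
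\end{proof}

A center keeps its chain until it is removed, is settled again, or a client is inserted in or deleted from its top cell. Properties (a) and (c) remain true for as long as the chain is kept.

Let $L$ be the current set of centers, with $|L|\ge2$, and let $\rho_\ell=\dist(\ell,L-\ell)$. Let $s_\ell$ be the largest scale $s$ such that $\home(\ell,s)$ contains no other center. Then $s_\ell<\rho_\ell\le\beta bs_\ell$. A \emph{refresh} has two stages.
\begin{enumerate}
\item Set $r_\ell=s_\ell/b^2$ for every center $\ell$.
\item Settle at scale $r_\ell$ every center $\ell$ that has no chain, or whose chain starts at a scale below $r_\ell$.
\end{enumerate}
The values $r_\ell$ are not recomputed after the second stage. The \emph{core} $X_\ell$ of $\ell$ is the cell of scale $r_\ell$ in its chain. Put
$$w_\ell=\|X_\ell\|,\qquad\Delta_\ell=w_\ell\,r_\ell^p,\qquad\kappa_\ell=\sum_{r\le r_\ell}r^p\bigl(\|X_r\|-\|X_{r/b}\|\bigr),$$
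where the sum runs over the chain of $\ell$. We keep the centers sorted by $\Delta_\ell$ and by $\kappa_\ell$, and we label each core with its center. The centers with $w_\ell>0$ are also stored, with weight $w_\ell$, in the structure of Theorem~\ref{thm:reopt}.

\begin{lem}\label{lem:refresh}
A refresh multiplies $\cost(L)$ by at most $1+O(\eps)$. After it, every center satisfies
\begin{equation}\label{eq:core}
B(\ell,r_\ell/2)\subseteq X_\ell\subseteq B(\ell,2\beta r_\ell),\qquad16\beta r_\ell\le\rho_\ell=O(r_\ell),\qquad\kappa_\ell=\Theta(\cost_{X_\ell}(\ell)).
\end{equation}
All refreshes together take time $\tO(u+u')$, where $u$ is the number of updates and $u'$ is the number of centers added or removed outside refreshes.
\end{lem}
\begin{proof}
A new top cell lies inside the Voronoi cell that its center had before the refresh. So the cost bound follows from Lemma~\ref{lem:settle}(b). Before the second stage, $64\beta^2r_\ell<\rho_\ell=O(r_\ell)$. Each center then moves by at most $2\xi r_\ell$, so distances between centers change by a factor less than $2$. With Lemma~\ref{lem:settle}(a), this gives the first two parts of \eqref{eq:core}. The third holds because the points of $X_r-X_{r/b}$ are at distance $\Theta(r)$ from $\ell$.

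A refresh need only visit \emph{marked} centers. We mark a center when it is created or moved, and when it loses its chain. Also, when a center enters or leaves a cell that contains exactly one other center, we mark that other center. The value $s_\ell$ and the chain of an unmarked center are unchanged. Marks created during the second stage wait for the next refresh. Each change of a center creates $O(\log N)$ marks, and each visit takes time $\tO(1)$.

It remains to count lost chains and settlings. When a cell becomes a top cell it contains only one center, and a center lies in its own top cell. So each cell is the top cell of at most one chain, and an update destroys $O(\log N)$ chains. As long as a center does not lose its chain to an update, the scales at which it is settled increase. Hence there are $O((u\log N+u')\log N)$ settlings.
\end{proof}

\section{Clusters under updates: Proof of Theorems~\ref{thm:euclid} and~\ref{thm:graphs}}\label{sec:main}

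The proof is the same in the two settings. We first justify line~\ref{line:drop} of Algorithm~\ref{algo:main}. After a refresh, suppose that we remove a center $\ell$ and send its clients to the nearest other center. By \eqref{eq:core},
\begin{equation}\label{eq:remove}
\begin{gathered}
\text{the clients in $X_\ell$ then cost $O(\Delta_\ell)$ in total,}\\
\text{and the cost of every other client grows by a factor $O(1)$.}
\end{gathered}
\end{equation}

\begin{lem}\label{lem:dropone}
If $|L|=k+1$, then refreshing and removing a center with the smallest $\Delta_\ell$ gives a solution of cost $O(\cost(L)+\opt_k)$.
\end{lem}
\begin{proof}
The $k+1$ balls $B(\ell,r_\ell)$ are disjoint, so an optimal solution misses one of them. For that center, \eqref{eq:avg} gives $\Delta_\ell=O(\cost(L)+\opt_k)$. Now apply \eqref{eq:remove}.
\end{proof}

Algorithm~\ref{algo:improve} lists the steps of \textsc{Improve}. The next three subsections define and analyze them. There, $L$ is the solution just after the refresh, and $2\le|L|\le k$.

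\begin{algorithm}[ht]
\caption{\textsc{Improve}$(L)$}\label{algo:improve}
\begin{algorithmic}[1]
\State Add arbitrary points to $L$ until $|L|\ge2$, and refresh
\State Compute the cost estimate $\Lambda$; if $\Lambda=0$, set $K=1$ and return $(L,0)$
\State Compute $K$, the number $e=\lfloor\eps K\rfloor$, and the centers outside the anchor set $T$
\State Draw the sample $Q$
\State Let $S_1$ be the answer of Theorem~\ref{thm:reopt} for $T$, $Q$, $K$ and $k'=k-2e$
\State Return $(\snap(S_1)^+,e)$
\end{algorithmic}
\end{algorithm}

\subsection{The price}

For a client $c$, let $\mu_0(c)=(\beta b)^p\sum_rr^p$, where the sum is over the scales $r\ge1/b$ for which $\home(c,r)$ contains no center. That cell has no center if $\beta r<\dist(c,L)$, and it has one if $r\ge\dist(c,L)$. So $\dist(c,L)^p\le\mu_0(c)=O(\dist(c,L)^p)$. Put $\Lambda=\sum_c\mu_0(c)$. Then
$$\cost(L)\le\Lambda=O(\cost(L)).$$
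The number $\Lambda$ is a sum of one term for each center-free cell, and a change to $C$ or $L$ affects $O(\log N)$ terms. By keeping these terms in a search tree with partial sums, we maintain $\Lambda$ and can draw a client with probability $\mu_0(c)/\Lambda$ in time $\tO(1)$.

Assume $\Lambda>0$. Let $K$ be the smallest positive integer such that
\begin{equation}\label{eq:K}
k-|L|+|\{\ell\in L:\Delta_\ell\le\Lambda/K\}|<K,
\end{equation}
and let $\lambda=\Lambda/K$. We have $K\le k+1$, and trying $1,2,\dots$ finds $K$ in time $\tO(K)$.

The next lemma plays the role of the center-deletion theorem of~\cite{CKM}. The projection in its proof is familiar from the analysis of the reverse greedy algorithm~\cite{CKY}.

\begin{lem}\label{lem:price}
\begin{enumerate}
\item[(a)] If $K\ge2$, some set of at most $k-K/6$ centers has cost $O(\Lambda)$.
\item[(b)] For every integer $0\le j\le K/12$, we have $\opt_{k-j}\le\opt_{k+j}+O(j\lambda)$.
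\end{enumerate}
\end{lem}
\begin{proof}
Inequality \eqref{eq:K} fails for $K-1$. So there is a set $D\subseteq L$ with $k-|L|+|D|\ge K-1$ and $\sum_{\ell\in D}\Delta_\ell\le\Lambda$. Remove from $L$ an independent subset of $D$ of size at least $|D|/3$. The remaining set $L^-$ has at most $k-(K-1)/3\le k-K/6$ centers, and it has cost $O(\Lambda)$ by \eqref{eq:remove}.

For (b), let $j\ge1$, and let $S$ be optimal for $k+j$ centers. We may assume $|S|>k-j$. Let $S_0$ contain a nearest point of $S$ to each point of $L^-$. Then $\dist(c,S_0)\le2\dist(c,L^-)+\dist(c,S)$, so $\cost(S_0)=O(\Lambda)$. The set $S-S_0$ has at least $|S|-k+K/6$ points, which is at least $K/12$ and at least $|S|-(k-j)$. Delete $|S|-(k-j)\le2j$ of them uniformly at random. Each client loses its center with probability at most $24j/K$, and can then use $S_0$. The expected increase in cost is $O(j\Lambda/K)$.
\end{proof}

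Conversely, no solution of cost $O(\Lambda)$ can abandon many more than $K$ centers of $L$.

\begin{lem}\label{lem:count}
Let $0<\theta\le1$. Suppose that $S$ has cost $O(\Lambda)$ for a multiset of clients obtained from $C$ by at most $K$ updates. Then $O(K/\theta^p)$ centers $\ell\in L$ satisfy $\dist(\ell,S)>\theta r_\ell$.
\end{lem}
\begin{proof}
The cores are disjoint. Set aside the at most $K$ centers whose cores were updated, and the fewer than $K$ centers with $\Delta_\ell\le\lambda$. If any other center has $\dist(\ell,S)>\theta r_\ell$, then \eqref{eq:avg} gives $\theta^p\lambda\le2^p(\cost_{X_\ell}(\ell)+\cost_{X_\ell}(S))$. These right-hand sides sum to $O(\Lambda)$.
\end{proof}

\begin{lem}\label{lem:compare}
Consider two calls of \textsc{Improve}, with parameters $(\Lambda,K)$ and $(\Lambda',K')$, whose clients differ by at most $K$ updates. If $\Lambda'=O(\Lambda)$, then $K'=O(K)$.
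\end{lem}
\begin{proof}
We may assume $K'\ge2$, so both $\Lambda'$ and $\Lambda$ are positive. For the clients of the second call, Lemma~\ref{lem:price}(a) gives a set $S$ of cost $O(\Lambda)$ with $|S|\le k-K'/6$. Apply Lemma~\ref{lem:count} to the first call with $\theta=1$. The set $S$ meets all but $O(K)$ of the disjoint balls $B(\ell,r_\ell)$. Since $|L|>k-K$, we get $|S|\ge k-O(K)$.
\end{proof}

\subsection{Anchors and loose clients}

Let $\eta=\xi^{2p}$. A center $\ell$ is an \emph{anchor} if $\Delta_\ell>\lambda$ and $\kappa_\ell\le\eta\lambda$. Let $T$ be the set of anchors. Since $\sum_\ell\kappa_\ell=O(\Lambda)$, inequality \eqref{eq:K} gives
\begin{equation}\label{eq:T}
|L-T|\le k-|T|=O(K/\eta).
\end{equation}
We list $L-T$ and temporarily delete it from the structure of Theorem~\ref{thm:reopt}, in time $\tO(K)$.

For an anchor, $\cost_{X_\ell}(\ell)=O(\xi^{2p}\lambda)$. This rules out the second alternative of Lemma~\ref{lem:settle}(c), so
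\begin{equation}\label{eq:anchor}
\cost_{X_\ell}(\ell)\le(1+O(\eps))\min_f\cost_{X_\ell}(f)\quad\text{and}\quad\cost_{X_\ell}(\ell)=O(\eps^{2p}\lambda)\qquad(\ell\in T).
\end{equation}

A client is \emph{loose} if it lies in the core of no anchor. Define
$$\Gamma=\sum_{\ell\in T}\cost_{X_\ell}(\ell),\qquad\anc(S)=\sum_{\ell\in T}w_\ell\dist(\ell,S)^p,\qquad\loose(S)=\sum_{c\text{ loose}}\dist(c,S)^p .$$
The set $\snap(S)$ is obtained from $S$ by replacing every point within distance $\eps r_\ell$ of an anchor $\ell$ by $\ell$. Loose clients and the other anchors are farther than $r_\ell/2$ from $\ell$. Therefore
\begin{equation}\label{eq:snap}
\dist(v,\snap(S))\le(1+O(\eps))\dist(v,S)\quad\text{for every anchor or loose client $v$.}
\end{equation}

\begin{lem}\label{lem:proxy}
\begin{enumerate}
\item[(a)] If $|T-S|=O(K/\eps^p)$, then
$$\sum_{\ell\in T}\cost_{X_\ell}(S)\le\Gamma+(1+O(\eps))\anc(S)+O(\eps\Lambda).$$
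\item[(b)] Let $|O|\le k$ and $\cost(O)=O(\Lambda)$, and put $O'=\snap(O)$. Then $|T-O'|=O(K/\eps^p)$ and
$$\Gamma+\anc(O')+\loose(O')\le\cost(O)+O(\eps\Lambda).$$
\end{enumerate}
\end{lem}
\begin{proof}
(a) If $\ell\in S$, its core costs at most $\cost_{X_\ell}(\ell)$. Otherwise, by \eqref{eq:tri} and \eqref{eq:anchor}, it costs at most $(1+O(\eps))w_\ell\dist(\ell,S)^p+O(\eps^{p+1}\lambda)$. The last terms sum to $O(\eps\Lambda)$.

(b) Let $B_\ell$ be the open ball of radius $\rho_\ell/2$ around $\ell$. These balls are disjoint. Call an anchor $\ell$ \emph{regular} if $O$ has exactly one point in $B_\ell$ and this point is within distance $\eps r_\ell$ of $\ell$.

By Lemma~\ref{lem:count} with $\theta=1$, only $O(K)$ of the balls $B_\ell$, $\ell\in L$, miss $O$. Since $|O|<|L|+K$, only $O(K)$ of them contain two or more points of $O$. Lemma~\ref{lem:count} with $\theta=\eps$ now shows that $O(K/\eps^p)$ anchors are irregular. Every regular anchor belongs to $O'$, which proves the first claim.

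If $\ell$ is regular, then the point of $O$ in $B_\ell$ serves the whole core, because $X_\ell\subseteq B(\ell,\rho_\ell/8)$. So \eqref{eq:anchor} gives
$$\cost_{X_\ell}(\ell)+w_\ell\dist(\ell,O')^p\le(1+O(\eps))\cost_{X_\ell}(O).$$
If $\ell$ is irregular, the same inequality holds with an additional term $O(\eps^{p+1}\lambda)$, by \eqref{eq:snap}, \eqref{eq:tri} and \eqref{eq:anchor}. Sum over the anchors, and apply \eqref{eq:snap} to the loose clients.
\end{proof}

\subsection{Sampling the loose clients}

To estimate costs from a small sample, we first cap the distance of each client. For $\ell\in L$, let $R_\ell$ be the smallest scale $R$ such that
$$\|\home(\ell,R)\|\cdot R^p\ge\lambda/\eps^2 .$$
Fix a nearest center $\ell(c)\in L$ for each client $c$, and define
$$\tau_c=2\bigl(\dist(c,L)+\beta bR_{\ell(c)}\bigr),\qquad\ccost(S)=\sum_{c\in C}\min\{\dist(c,S),\tau_c\}^p .$$
The caps are enforced by adding a few centers. Starting from a set $S$, go through $L$ in nondecreasing order of $R_\ell$, and add $\ell$ whenever $\home(\ell,bR_\ell)$ contains no point of the current set. Call the result $S^+$. Only the centers in $L-S$ have to be examined.

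\begin{lem}\label{lem:repair}
Every client satisfies $\dist(c,S^+)\le\tau_c/2$, and $\cost(S^+)\le\ccost(S)$. If $\ccost(S)=O(\Lambda)$, then $|S^+|\le|S|+e$.
\end{lem}
\begin{proof}
Once $\ell$ has been examined, the current set has a point within distance $\beta bR_\ell$ of it. This gives the first two claims.

Suppose that $\ell$ is added, and let $Y_\ell=\home(\ell,R_\ell)$. Just before the addition, every point of $Y_\ell$ is farther than $(b-\beta)R_\ell=7\beta R_\ell$ from the current set. Hence $Y_\ell$ is disjoint from $Y_{\ell'}$ for every $\ell'$ added earlier.

Each client $c$ in $Y_\ell$ has $\tau_c\ge R_\ell$. This is clear if $R_{\ell(c)}\ge R_\ell$. Otherwise $\ell(c)$ was examined before $\ell$, so the current set has a point within distance $\tau_c/2$ of $c$, and thus $\tau_c/2>7\beta R_\ell$. The clients in $Y_\ell$ therefore contribute at least $\|Y_\ell\|R_\ell^p\ge\lambda/\eps^2$ to $\ccost(S)$. So the number of additions is $O(\eps^2K)\le\eps K$. Being an integer, it is at most $e$.
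\end{proof}

The sample is drawn according to the measure
$$\mu(c)=\mu_0(c)+\sum_{\ell\in L-T:\ c\in\home(\ell,R_\ell/b)}R_\ell^p .$$
By the minimality of $R_\ell$ and by \eqref{eq:T}, its total mass is $\bar\mu=O(\Lambda/(\eps^2\eta))$. After recording the $|L-T|$ cells in this sum, we can draw from $\mu/\bar\mu$, evaluate $\mu(c)$, and test whether $c$ is loose, each in time $\tO(1)$.

Make $m=\psi K$ independent draws, where $\psi$ is an integer equal to a sufficiently large constant times $\eps^{-11}\eta^{-3}\log N$. Keep the loose clients drawn, and give a draw of $c$ the weight $\bar\mu/(m\mu(c))$. Merging draws at the same location yields the weighted set $Q$. Let $\loose_Q(S)$ be its cost, without caps.

\begin{lem}\label{lem:sample}
With high probability, the following holds for every $S\subseteq V$ with $|S\mathbin\triangle T|\le K/(\eps\eta)$. When distances are capped at $\tau_c$, the cost of the sample and the cost of the loose clients differ by at most $\eps\Lambda$.
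\end{lem}
\begin{proof}
We claim that $\tau_c^p=O(\eps^{-2})\mu(c)$ for every loose client $c$. Let $\ell=\ell(c)$.

If $\ell$ is not an anchor, then either $c\in\home(\ell,R_\ell/b)$ or $\dist(c,L)>R_\ell/b$. In both cases $R_\ell^p=O(\mu(c))$.

If $\ell$ is an anchor, take any scale $R\ge\max\{2\beta,\eps^{-2/p}\}r_\ell$. Then $\home(\ell,R)\supseteq X_\ell$ and $w_\ell R^p\ge\Delta_\ell/\eps^2>\lambda/\eps^2$. So $R_\ell^p=O(\eps^{-2}r_\ell^p)$, and the claim follows because $\dist(c,L)>r_\ell/2$.

For a fixed $S$, the capped cost of the sample is thus an average of $m$ independent variables with the correct mean and with values in $[0,O(\Lambda/(\eps^4\eta))]$. By Hoeffding's inequality, the error exceeds $\eps\Lambda$ with probability at most $2\exp(-\Omega(m\eps^{10}\eta^2))$. There are $N^{O(K/(\eps\eta))}$ sets $S$, and a union bound finishes the proof.
\end{proof}

\subsection{One call of \textsc{Improve}}

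\begin{prop}\label{prop:improve}
With high probability, \textsc{Improve} returns at most $k-e$ centers, of cost at most $\opt_k+O(\eps\Lambda)$. Apart from the refresh, it takes time $\tO(K)$.
\end{prop}
\begin{proof}
Assume that $\Lambda>0$ and that the event of Lemma~\ref{lem:sample} holds. By \eqref{eq:T}, that lemma applies to every set $S$ with $|S|\le k$ and $|T-S|=O(K/\eps^p)$, since
$$|S\mathbin\triangle T|=|S|-|T|+2|T-S|=O(K/\eta).$$
The objective in Theorem~\ref{thm:reopt} is $\Phi=\anc+\loose_Q$.

Let $O_0$ be optimal for $k-7e$ centers. By Lemma~\ref{lem:price}(b), its cost is at most $\opt_k+O(\eps\Lambda)$. Put $O'=\snap(O_0^+)$. By Lemma~\ref{lem:repair} and \eqref{eq:snap}, we have $|O'|\le k-6e$, and $\dist(c,O')\le\tau_c$ for every loose client. By Lemma~\ref{lem:proxy}(b), $|T-O'|=O(K/\eps^p)$, so $O'$ is admissible. The caps have no effect on the loose clients in $O'$. Lemmas~\ref{lem:sample} and~\ref{lem:proxy}(b) therefore give
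$$\Gamma+\Phi(O')\le\Gamma+\anc(O')+\loose(O')+\eps\Lambda\le\opt_k+O(\eps\Lambda).$$
Let $S_2=\snap(S_1)$. By Theorem~\ref{thm:reopt} and \eqref{eq:snap}, we have $|S_2|\le k-2e$ and
$$\Gamma+\Phi(S_2)\le\opt_k+O(\eps\Lambda).$$

An anchor outside $S_2$ is farther than $\eps r_\ell$ from $S_1$, so it contributes more than $\eps^p\lambda$ to $\Phi(S_1)=O(\Lambda)$. Hence $|T-S_2|=O(K/\eps^p)$. Apply Lemma~\ref{lem:proxy}(a) to the cores of the anchors and Lemma~\ref{lem:sample} to the loose clients:
$$\ccost(S_2)\le\Gamma+(1+O(\eps))\anc(S_2)+\loose_Q(S_2)+O(\eps\Lambda)\le\opt_k+O(\eps\Lambda).$$
By Lemma~\ref{lem:repair}, the set $S_2^+$ has at most $k-e$ centers and the required cost.

The sets $T$, $S_1$, $S_2$ and $S_2^+$ are stored by their differences from $L$, which have size $\tO(K)$. A point is snapped by checking whether one of its $O(\log N)$ cells is the core of an anchor. So each step takes time $\tO(K)$. Centers that remain in the solution keep their chains.
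\end{proof}

\subsection{Epochs}

\begin{proof}[Proof of Theorems~\ref{thm:euclid} and~\ref{thm:graphs}]
The guarantee of Lemma~\ref{lem:dissect} covers all pairs of points at once. Each of the other $N^{O(1)}$ samples is drawn with fresh randomness after its input is fixed. So, even for adaptively chosen updates, all the high-probability events hold together with probability at least $1-1/N$. Assume that they do.

A \emph{rebuild} is one execution of lines~\ref{line:drop} and~\ref{line:improve} of Algorithm~\ref{algo:main}. Let $\Lambda_i$, $K_i$ and $e_i$ be the parameters of the last call of \textsc{Improve} in the $i$th rebuild.

\emph{Cost.} During the first $k$ updates the cost is zero. By Lemma~\ref{lem:refresh} and Proposition~\ref{prop:improve}, a call of \textsc{Improve} turns a solution of cost $x$ into one of cost at most $\opt_k+O(\eps)x\le\opt_k+x/2$. Nonzero costs lie between $1$ and $N^{O(1)}$. So the input to the last call of a rebuild has cost at most $3\opt_k$, even if $\opt_k=0$. Thus $\Lambda_i=O(\opt_k)$, and the rebuild ends with at most $k-e_i$ centers, of cost at most $(1+O(\eps))\opt_k$.

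Let $C$ be the clients at that moment, and let $C'$ be the clients after at most $e_i$ further updates. These updates leave at most $k$ centers and do not increase the cost. A solution for $C'$ becomes a solution for $C$, of no larger cost, if we add the locations of the deleted clients. Together with Lemma~\ref{lem:price}(b), this gives
$$\opt_k(C')\ge\opt_{k+e_i}(C)\ge\opt_k(C)-O(\eps\Lambda_i)\ge(1-O(\eps))\opt_k(C).$$
So the solution is $(1+O(\eps))$-approximate after every update.

\emph{Time.} Let $i\ge2$. The $i$th rebuild starts with at most $k+1$ centers, of cost $O(\Lambda_{i-1})$. By Lemma~\ref{lem:dropone} and the recurrence above, every call in this rebuild has
$$\Lambda=O(\Lambda_{i-1}+\opt_k)=O(\max\{\Lambda_{i-1},\Lambda_i\}).$$
Only $e_{i-1}+1\le K_{i-1}$ updates separate it from the previous rebuild. Apply Lemma~\ref{lem:compare} with whichever of the two last calls attains the maximum. It shows that every call in the $i$th rebuild has $K=O(K_{i-1}+K_i)$.

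Exactly $e_i+1>\eps K_i$ updates separate rebuilds $i$ and $i+1$. Also, every call has $K\le k+1$, and no rebuild occurs before update $k+1$. This accounts for the first rebuild and for the last value $K_i$. Hence the values $K$ of all calls during the first $u$ updates sum to $O(u\eps^{-1}\log N)$.

By Proposition~\ref{prop:improve}, the time spent outside refreshes is $\tO(u)$, and so is the number of centers added or removed there. By Lemma~\ref{lem:refresh}, the refreshes also take time $\tO(u)$.
\end{proof}

\section{Changing few centers: Proof of Theorem~\ref{thm:reopt}}\label{sec:reopt}

In this section, the points of $T$ are called anchors and the points of $T\cup Q$ are called \emph{demands}. Let $e=\lfloor\eps K\rfloor$, and set
$$\gamma=\frac{\eps}{\psi+\eps^{-p-1}},\qquad t=\lceil\eps^{-p-2}\rceil,\qquad M=\lceil2t/\gamma\rceil .$$
We use the dissections of Lemma~\ref{lem:dissect} for this $\gamma$. Their width is $q=\tO(1)$. Everything below is done separately in each dissection.

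\subsection{Offers}

Let $\theta$ be a type of some node, or $V$ itself, and let $1\le j\le t$. A \emph{$(\theta,j)$-offer} is a point $f\in\theta$ together with a set $D$ of $j$ anchors. Its cost is $\sum_{v\in D}w_v\td(v,f)^p$.

\begin{lem}\label{lem:offers}
With time $\tO(1)$ per change to $T$, one can find a cheapest $(\theta,j)$-offer, or report that there is none, in time $\tO(1)$.
\end{lem}
\begin{proof}
For each node $x$ and each type $\theta$ of $x$, keep a list of the anchors in the sibling of $x$, sorted by $w_v\td(v,f)^p$. This value is the same for all $f\in\theta$. For $0\le j\le t$, also keep a cheapest $(\theta,j)$-offer whose anchors all lie in $x$.

These offers are trivial if $x$ is a leaf or has no anchor. They are not stored in the latter case, and neither are empty lists. At any other node $x$, the point $f$ lies in a type $\theta'\subseteq\theta$ of a child $x'$, and some number $j'$ of the anchors lie in $x'$. For given $\theta'$ and $j'$, it is best to combine the stored $(\theta',j')$-offer with the first $j-j'$ anchors in the list of $\theta'$. So the offers at $x$ can be computed from the data of its children in time $\tO(1)$. A change to $T$ affects $O(q\log N)$ lists and the offers on one path of the tree.

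Consider a query for a type $\theta$ of $x$. Every anchor outside $x$ lies in the sibling of exactly one node $x'\supseteq x$, and its cost is recorded in the list of the type of $x'$ that contains $\theta$. So we can find the $j$ cheapest anchors outside $x$, and combine them with the stored $(\theta,j')$-offers for $0\le j'\le j$. For $\theta=V$, try every type of the root.
\end{proof}

\subsection{Extracting a kernel}

To \emph{extract} an offer is to find a cheapest one among the anchors still in the structure, and then to delete its anchors from the structure. The deletions are undone at the end of the query.

Start with $X_0=Q$, and perform rounds $i=0,\dots,t-1$. In round $i$, for each $1\le j\le t$, extract
\begin{itemize}
\item $M$ successive $(\theta,j)$-offers for every class $\theta$ of $X_i$, and
\item $\lceil4K/\gamma\rceil$ successive $(V,j)$-offers.
\end{itemize}
A series stops early only if fewer than $j$ anchors remain. Let $X_{i+1}$ consist of $X_i$ and the anchors extracted in round $i$. The extracted offers have pairwise disjoint anchor sets, over all rounds.

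By Lemma~\ref{lem:classes}, $|X_{i+1}|\le(\eps^{-1}\log N)^{O(1)}(|X_i|+K)$. Since $t=\eps^{-O(1)}$, the \emph{kernel} $X=X_t$ has size $\tO(K)$ and is found in time $\tO(K)$. The next proof is an exchange argument in the spirit of sunflower kernels for set packing.

\begin{lem}\label{lem:kernel}
Let $O$ be admissible. For some dissection, there is a set $Z$ of at most $|O|+3e-|T-X|$ points such that $\sum_{v\in X}w_v\min_{f\in Z}\td(v,f)^p\le(1+\gamma)^p\Phi(O)$.
\end{lem}
\begin{proof}
A \emph{star} $(f,D)$ consists of a center $f$ and a nonempty set $D$ of demands. It costs $\sum_{v\in D}w_v\td(v,f)^p$. A \emph{plan} is a partition of the demands into stars, where several stars may have the same center. A star is \emph{trivial} if it is $(v,\{v\})$ for an anchor $v$. We construct a plan with at most $|O|+3e$ stars and cost at most $(1+\gamma)^p\Phi(O)$, in which every anchor outside $X$ forms a trivial star. The centers of the other stars then form $Z$.

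\emph{The initial plan.} Assign each demand to a nearest point of $O$. Let $A=Q\cup(T-O)$, so that $|A|\le\eps K/\gamma$. Demands outside $A$ are assigned to themselves. By averaging, some dissection preserves the pair formed by a demand and its center for all but at most $\gamma|A|\le\eps K$ demands. Fix this dissection, and move each exceptional demand $v$ to a new star $(v,\{v\})$. This adds at most $e$ stars, and the plan now costs at most $(1+\gamma)^p\Phi(O)$.

Next, split every star with $j>t$ anchors into $\lceil j/t\rceil$ stars with the same center and at most $t$ anchors each. This adds at most $(j-1)/t$ stars, and at least $j-1$ of the anchors belong to $T-O$. In total we add at most $|T-O|/t\le\eps K$ stars, hence at most $e$.

Let $W$ be the set of anchors in nontrivial stars of this plan. Before the splitting, each nontrivial star had at least one demand in $A$ and at most one demand outside $A$. So $|W|\le2|A|\le2\eps K/\gamma$.

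\emph{The exchanges.} We modify the plan round by round, keeping $W$ fixed and never increasing the cost. Before round $i$, the following invariant holds.
\begin{enumerate}
\item[(i)] Every anchor outside $X_i\cup W$ forms a trivial star.
\item[(ii)] Every nontrivial star has at most $t-i$ anchors outside $X_i$, called its \emph{outer} anchors.
\end{enumerate}
It holds for $i=0$. For $i=t$ it says that all anchors outside $X$ form trivial stars.

In round $i$, call a nontrivial star \emph{open} if it has an outer anchor. The outer anchors of open stars belong to $W$, so there are at most $|W|$ open stars. If several open stars have centers in the same class of $X_i$, move all their demands in $X_i$ to one of them. By Lemma~\ref{lem:classes}, the cost does not change. Now each class contains the center of at most one open star that has a demand in $X_i$.

An open star with an outer anchor in $X_{i+1}$ already satisfies (ii) for $i+1$, and we leave it alone. Consider any other open star. Let $f$ be its center, let $\theta$ be the class of $f$, and let $D$ be its set of outer anchors, with $j=|D|$. The offer $(f,D)$ was available throughout round $i$. Therefore the series of $(\theta,j)$-offers and the series of $(V,j)$-offers in this round were both completed, and none of their offers costs more than $(f,D)$. Call an offer \emph{free} if its anchors avoid $W$. We select an offer for the star as follows.
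\begin{itemize}
\item If the star has no demand in $X_i$, select a free $(V,j)$-offer of this round that has not been selected yet. One exists: there are at least $2|W|$ such offers, at most $|W|$ are not free, and at most $|W|$ stars need one.
\item If the star has a demand in $X_i$, select a free offer from the $M$ offers of this round for the class $\theta$ and size $j$, if there is one. No other star selects from this series. If there is none, the star \emph{fails}.
\end{itemize}

Suppose that the star selects $(f',D')$. By (i), and because extracted offers are disjoint, the anchors of $D'$ currently form trivial stars. Replace $f$ by $f'$ and $D$ by $D'$ in the star, and turn the anchors of $D$ into trivial stars. The number of stars is unchanged. The cost does not increase, because any demands of the star in $X_i$ have the same $\td$ to $f'$ as to $f$.

If the star fails, simply turn the anchors of $D$ into trivial stars. This adds at most $t$ stars and does not increase the cost. In both cases the demands of the star now lie in $X_{i+1}$, so the invariant holds for $i+1$.

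Each failure accounts for $M$ extracted offers that meet $W$, and different failures account for different offers. So, over all rounds, failures add at most $t|W|/M\le\eps K$ stars, hence at most $e$.
\end{proof}

\subsection{Cutting the kernel into blocks}

\begin{proof}[Proof of Theorem~\ref{thm:reopt}]
In each dissection, order $V$ from left to right along the leaves. Cut the kernel $X$ into \emph{blocks} of $M'$ consecutive points, the last block possibly being smaller. Here
$$M'=\lceil2qg|X|/(\eps K)\rceil=\tO(1),$$
where $g$ is the depth of the tree.

For each block $Y$ and each $1\le j\le|Y|$, use Lemma~\ref{lem:ls} to choose $j$ centers for $Y$ among the candidates of $Y$. Then select one of these solutions for every block, with at most $k'-|T-X|$ centers in all, so as to minimize the total cost up to a factor $1+O(\eps)$.

To make this selection, combine the blocks along a balanced binary tree. At each node, round the attainable costs up to zero or a power of $1+\eps/\log N$, and keep the least number of centers that attains each rounded cost. There are $\tO(1)$ rounded costs and $O(\log N)$ levels. So this takes time $\tO(K)$ and loses a factor $1+O(\eps)$.

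Take the dissection whose selection is feasible and cheapest, and return the selected centers together with $T-X$. This set $S$ has at most $k'$ points, and $\Phi(S)$ is at most the cost of the selection.

It remains to exhibit a good selection. Take the dissection and the set $Z$ of Lemma~\ref{lem:kernel}. Assign each $v\in X$ to the point $f\in Z$ that minimizes $\td(v,f)$, preferring the leftmost one in a tie. Between each two consecutive blocks, fix a gap in the order of the leaves.

Suppose that $f\in Z$ serves demands on both sides of a gap. Then it serves a demand $v$ on the side opposite to $f$. The lowest common ancestor of $v$ and $f$ is one of the at most $g$ nodes with points on both sides of the gap. Let $x$ be its child that contains $f$. All points in the type of $f$ at $x$ have the same $\td$ from $v$, so $f$ is the leftmost point of $Z$ in this type. Hence at most $2qg$ points of $Z$ serve demands on both sides of any one gap.

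Give each block its own copy of every point of $Z$ that serves it. There are at most $|X|/M'$ gaps, so this creates at most $2qg|X|/M'\le\eps K$ extra copies, hence at most $e$. The total number of copies is at most
$$|O|+4e-|T-X|\le k'-|T-X| .$$
By Lemma~\ref{lem:classes}, each copy can be replaced by a candidate of its block without changing $\td$ on that block. Since $\dist\le\td$, Lemma~\ref{lem:ls} shows that some feasible selection costs at most $(1+O(\eps))\Phi(O)$.
\end{proof}

\section{Postponed proofs}

\subsection{Existence of dissections: Proof of Lemma~\ref{lem:dissect}}\label{sec:dissectproof}

It suffices to construct one random dissection that preserves each fixed pair with probability at least $1-\gamma/4$. The lemma then follows by taking $O(\gamma^{-1}\log N)$ independent copies, with a Chernoff bound and a union bound over the pairs.

\paragraph{Euclidean spaces.} We use a randomly shifted subdivision, as in~\cite{ARR}. Start from the box $\{0,\dots,2U-1\}^d-u$, where $u$ is uniform in $\{0,\dots,U-1\}^d$. Halve it repeatedly, cycling through the coordinates. The nodes are the intersections of the resulting boxes with $V$. Call the cubes that arise in this process \emph{aligned}.

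Let $g$ be the least power of two with $g\ge8d^{3/2}/\gamma^2$. The types of a box with longest side $\sigma$ are the nonempty intersections of $V$ with its aligned subcubes of side $\max\{1,\sigma/g\}$. There are at most $g^d$ of them, and the types of a child refine those of its parent. For $f$ in a node $x$ and $v$ in its sibling, let $\td(v,f)$ be the largest distance from $v$ to a point in the type of $f$ at $x$. Then $\td(v,f)\le\dist(v,f)+\sqrt d\,\sigma/g$, where $\sigma$ is the longest side of the box of $x$.

Let $\sigma_0$ be the least power of two with $\sigma_0\ge4d\,\dist(v,f)/\gamma$. If $\sigma>\sigma_0$, then $\sigma_0\le U$, and $v$ and $f$ lie in different aligned cubes of side $\sigma_0$. This has probability at most $d\,\dist(v,f)/\sigma_0\le\gamma/4$. Otherwise $\sqrt d\,\sigma/g\le\gamma\dist(v,f)$, and the pair is preserved. All the required operations are computed from $u$ and the coordinates.

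\paragraph{Graphs.} Cohen-Addad, Le, Pilipczuk and Pilipczuk~\cite{CLPP} showed that minor-free metrics embed into random graphs of polylogarithmic treewidth, with expected distortion close to $1$. We use the following form of their result, due to Le~\cite[Theorem~2]{Le}.
\begin{quote}
For a $K_h$-minor-free graph and $0<\alpha<1$, one can sample in polynomial time an edge-weighted graph $H$ on the same vertex set, of treewidth $O(\alpha^{-1}\log|V|)$, such that $\dist_H\ge\dist$ always, and $\mathbb E[\dist_H(v,f)]\le(1+\alpha)\dist(v,f)$ for all $v,f$.
\end{quote}
Take $\alpha=\gamma^2/8$. By Markov's inequality, $\dist_H(v,f)\le(1+\gamma/2)\dist(v,f)$ with probability at least $1-\gamma/4$. A standard approximation algorithm finds a tree decomposition of $H$ of width $(\gamma^{-1}\log N)^{O(1)}$.

Build the tree from the root down. For a node $y$ with at least two points, choose a bag $A_y$ such that each component of $H-A_y$ contains at most half of $y$. The points of $y\cap A_y$ and the traces of these components on $y$ can be divided into two groups, each with at most $2|y|/3$ points. These groups are the children of $y$. Every path of $H$ between the two children meets $A_y$.

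Let $\hat d(a,f)$ be $\dist(a,f)$ rounded up to zero or a power of $1+\gamma/4$. Two points $f,f'$ of a node $x$ have the same type if $\hat d(a,f)=\hat d(a,f')$ for all $a\in A_y$ and all proper ancestors $y$ of $x$. The types of a child refine those of its parent. For $v\ne f$ with lowest common ancestor $y$, let
$$\td(v,f)=\min_{a\in A_y}\bigl(\dist(v,a)+\hat d(a,f)\bigr).$$
This depends on $f$ only through its type at the child of $y$ that contains it. Moreover $\dist(v,f)\le\td(v,f)\le(1+\gamma/4)\dist_H(v,f)$, so each pair is preserved with the required probability.

Finally, the type of a point at $x$ is determined by its membership in a fixed family of $m=(\gamma^{-1}\log N)^{O(1)}$ balls of $G$. The balls of a $K_h$-minor-free graph have VC-dimension at most $h-1$~\cite{BT}; integer lengths reduce to unit lengths by subdividing edges. The dual set system thus has VC-dimension less than $2^h$. By the Sauer--Shelah lemma there are $m^{O(1)}$ types. \qed

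\subsection{Weighted local search: Proof of Lemma~\ref{lem:ls}}\label{sec:lsproof}

The proof follows the plan of~\cite{CKM}, with isolated pairs defined by distances as in~\cite{FLNS}. We first restate the divisions used there.

\begin{lem}\label{lem:division}
Let $Y\subseteq V$ and $0<\delta<1$. There are a partition of $Y$ into parts $Y_i$ and sets $Z_i\subseteq Y$ such that $|Y_i|+|Z_i|\le s_0=(\eps\delta)^{-O(1)}$, $\sum_i|Z_i|\le\delta|Y|$, and the following holds. If a ball $B(c,r)$ meets both $Y_i$ and $Y-Y_i$, then $\dist(c,Z_i)\le(1+\eps)r$.
\end{lem}
\begin{proof}
In a Voronoi diagram, the sites that lie in a ball $B(c,r)$ form a connected set under adjacency of Voronoi cells. Indeed, a shortest path from such a site $y$ to $c$ visits only Voronoi cells of sites $y'$ with $\dist(c,y')\le\dist(c,y)$.

For graphs, contract the Voronoi cells of $Y$. The result is $K_h$-minor-free. For any $n_0$, its edges can be divided into regions of at most $n_0$ vertices, with $O(|Y|/\sqrt{n_0})$ boundary vertices counted over all regions~\cite{Fre,AST}; see~\cite[Section~3.1]{CKM}. Assign each site to one region that contains it, which defines the parts $Y_i$. Let $Z_i$ be the boundary of region $i$. A connected set that meets $Y_i$ and $Y-Y_i$ meets $Z_i$.

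In the Euclidean case we use~\cite[Section~3.2]{CKM}, which rests on~\cite{BH}. It provides parts $Y_i$ and auxiliary sets $Z_i'\subset\R^d$ with $|Y_i|+|Z_i'|\le n_0$ and $\sum_i|Z'_i|=O(|Y|/n_0^{1/d})$. In the Voronoi diagram of all these points, $Z_i'$ separates $Y_i$ from the other sites. So the ball contains some $z\in Z_i'$.

Cover the space by $O(\eps^{-d})$ cones with apex $z$ and angular diameter at most $\eps/2$. Put into $Z_i$ a point of $Y$ nearest to $z$ in each cone that meets $Y$, and do this for every $z\in Z_i'$. Let $y$ be a point of $Y$ in the ball. The point chosen in the cone of $y$ is within distance $\eps r$ of the segment $zy$, and this segment lies in the ball.

In both cases $n_0=(\eps\delta)^{-O(1)}$ suffices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
Here $\cost$ denotes the weighted cost of $X$. The case $j=1$ is solved by enumeration, so let $j\ge2$. Put $\delta=\eps^{p+1}$ and $s=2s_0^2$.

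Start with any set $L$ of $j$ points of $F$. While $\cost(L)>0$, look for a set of at most $j$ points of $F$ that differs from $L$ in at most $s$ points and costs less than $(1-\eps/j)\cost(L)$. If there is one, move to it and pad it to size $j$; otherwise stop. There are $O(j\eps^{-1}\log N)$ iterations, which gives the running time. Let $L$ be the final set, and let $O$ be an optimal set of $j$ points of $F$.

\emph{Deleting centers of $O$.} Write $\rho_o=\dist(o,O-o)$ and $\rho_\ell=\dist(\ell,L-\ell)$. Say that $\ell\in L$ and $o\in O$ are \emph{paired} if $\dist(\ell,o)\le\eps\min\{\rho_\ell,\rho_o\}$. This is a matching, and it pairs each point of $L\cap O$ with itself. Let $u$ be the number of unpaired points on each side. Call an unpaired $o$ \emph{removable} if $\rho_o\le4\dist(o,L)/\eps$.

The open balls of radius $\rho_o/2$ around the points $o\in O$ are disjoint. The ball of a paired $o$ contains its partner. If $o$ is unpaired and not removable, then its nearest point $\ell\in L$ has $\rho_\ell<\dist(\ell,o)/\eps<\rho_o/4$, so the ball of $o$ contains two points of $L$. As $|L|=|O|$, at least $u/2$ points are removable. Take an independent set of at least $u/6$ of them.

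If a removable $o$ is deleted, a point $v\in X$ that it served reaches the neighbor of $o$ within distance $O(1/\eps)(\dist(v,O)+\dist(v,L))$. By averaging over the independent set, we can delete $\lfloor2\delta u\rfloor$ unpaired points from $O$ and obtain a set $O_1$ with
$$\cost(O_1)\le\cost(O)+O(\delta\eps^{-p})(\cost(O)+\cost(L))=\cost(O)+O(\eps)\cost(L).$$

\emph{Test swaps.} Apply Lemma~\ref{lem:division} to the set $Y$ of unpaired points of $L$ and $O_1$. Then $\sum_i|Z_i|\le\lfloor2\delta u\rfloor$. Each part defines a move that removes $Y_i\cap L$ and then adds $(Y_i\cap O_1)\cup Z_i$. Its \emph{balance} is $|Y_i\cap O_1|+|Z_i|-|Y_i\cap L|$. Each pair $(\ell,o)$ defines a move of balance $0$ that replaces $\ell$ by $o$.

The balances lie in $[-s_0,s_0]$ and have nonpositive sum. As in~\cite{CM}, the moves can be divided into groups of at most $2s_0$, each with nonpositive balance. To do so, pad with terms $+1$ until the sum is zero. Order the terms so that all partial sums lie in $(-s_0,s_0]$, and repeatedly cut out a run of at most $2s_0$ terms between two equal partial sums. Each group is a swap considered by the algorithm, and there are at most $2j$ groups.

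Fix $v\in X$. Let $\ell\in L$ and $o\in O_1$ be its nearest centers, at distances $x$ and $y$. A group that does not remove $\ell$ does not increase the cost of $v$. The group that adds $o$ leaves $v$ at distance at most $y$. If that group also removes $\ell$, the changes in the unweighted cost of $v$ sum to at most $y^p-x^p$.

Suppose instead that another group removes $\ell$. This group leaves $v$ at distance at most $(1+O(\eps))\max\{x,y\}$, as the following cases show.
\begin{itemize}
\item If $\ell$ is paired with $o'$, then $o'\ne o$. So $\dist(\ell,o')\le\eps\dist(o',o)$, which gives $\dist(\ell,o')=O(\eps)(x+y)$. The group adds $o'$.
\item If $o$ is paired with $\ell'$, then likewise $\dist(\ell',o)=O(\eps)(x+y)$. The group does not remove $\ell'$.
\item Otherwise $\ell$ and $o$ lie in different parts of $Y$, and Lemma~\ref{lem:division} applies to $B(v,\max\{x,y\})$.
\end{itemize}
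The changes in the unweighted cost of $v$ therefore sum to at most
$$\min\{0,y^p-x^p\}+(1+O(\eps))\max\{x,y\}^p-x^p\le y^p-x^p+O(\eps)(x^p+y^p).$$

No group lowers the cost by more than $(\eps/j)\cost(L)$. Summing over the groups and over $X$, with weights, gives
$$-2\eps\,\cost(L)\le(1+O(\eps))\cost(O_1)-(1-O(\eps))\cost(L).$$
With the bound on $\cost(O_1)$, this yields $\cost(L)\le(1+O(\eps))\cost(O)$.
\end{proof}

\end{document}
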